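\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\T}{\mathrm{T}}

\begin{document}

\title{An Asymptotically Sharp Worst-Case Horizon for Metamorphic Moving Horizon Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Metamorphic moving horizon estimation (MHE) blends an existing observer with a least-squares fit through a parameter $\lambda\in[0,1]$. For unconstrained observable linear systems of order $n\geq2$, it has been stated that the initial-state version of the method is stable for every $\lambda\in(0,1)$ once the horizon satisfies $N\geq n$. We show that this is false for every such $N$, and determine the horizon that is needed in the worst case over all systems. Let the observer's poles have modulus at most $r<1$, and put $\tau=(1+r)/(1-r)$. With equally weighted residuals, the threshold is $(1+o(1))\,n\tau\cosh^2(\theta/2)$ as $n\tau\to\infty$, where $\sinh\theta-\theta=(\ln\tau)/(2n)$. The condition $N\geq\tau(1.1n+0.5\ln\tau)$ always suffices. It gives exponential stability for every $\lambda>0$ and every bounded sequence of positive definite prior weightings, with a guaranteed decay rate that strictly improves with $\lambda$. A forgetting factor brings the threshold to $(1+o(1))\,n\tau$ as $n\to\infty$, uniformly in $r$, and no positive scalar weighting of the residuals does asymptotically better.
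\end{abstract}

\section{Introduction}

MHE fits a model to a window of recent measurements and penalizes the distance to a prior estimate. Its stability theory usually ties the weightings in the cost to the system. For example, the prior weighting in \cite{Rao} solves a Riccati equation, while that in \cite{Alessandri} has to be sufficiently small. In \cite{Sui2010}, \cite{Sui2014}, a Luenberger observer is embedded in the window, and convergence is obtained with specially designed weighting matrices. Proximity MHE \cite{Gharbi} is stable for every horizon if the prior weighting satisfies a Lyapunov inequality for the observer. For the nonlinear schemes in \cite{Schiller}, \cite{SchillerWu}, more general weightings are allowed, but the sufficient horizon grows with their mismatch to a Lyapunov function. Metamorphic MHE, due to Kong and Sukkarieh \cite{Kong}, is attractive because it appears to need no such design. It passes from a pre-estimator to MHE as a parameter $\lambda$ increases. Theorem 2 of \cite{Kong} states that, with scalar weightings and any horizon $N\geq n$, it is stable for all $\lambda\in(0,1)$. Under a restriction on the scalars, the theorem also states that the error decays faster as $\lambda$ grows.

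That theorem is incorrect: it fails for a sampled double integrator (Section \ref{sec:ex}). We therefore ask how long the horizon must be for stability to hold regardless of the tuning. We first bound the decay rate by a numerical radius, allowing time-varying matrix weightings on the prior (Theorem \ref{th:rate}). We then give a sufficient horizon that depends only on $n$ and on the spectral radius of the pre-estimator, together with an asymptotically matching lower bound (Theorem \ref{th:main}). Finally, we determine how far a scalar reweighting of the residuals can shorten this horizon (Theorem \ref{th:forget}). We are not aware of an earlier threshold of this kind. An advantage of the horizon conditions is that they involve no Lyapunov matrix, condition number or choice of coordinates. A limitation is that, like \cite[Theorem 2]{Kong}, they concern estimation without constraints. They are also worst-case conditions, so a particular system may need a shorter window.

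\textbf{Notation:} $\rho(\cdot)$ is the spectral radius, $*$ is the conjugate transpose, $\jmath=\sqrt{-1}$, and $\|\zeta\|_G^2=\zeta^*G\zeta$. A scalar or vector sequence $(f_i)_{i\geq0}$ is identified with the series $f(z)=\sum_i f_iz^i$. We write $\|f\|_2^2=\sum_i\|f_i\|^2$, which is also the mean of $\|f(z)\|^2$ over $|z|=1$.

\section{Metamorphic MHE with General Weightings}

As in \cite[Section III]{Kong}, we study the system
\begin{equation}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+\nu_k, \label{plant}
\end{equation}
where $x_k\in\mathbf{R}^n$ and $(A,C)$ is observable. The pre-estimator has a gain $L$ for which $A_L=A-LC$ is Schur stable. Throughout, $N\geq n\geq2$.

\subsection{A parameterized cost with time-varying weightings}

We label each window by its first instant $k$. Fix $\mu,\overline{\mu}>0$ and $q_0,\dots,q_N>0$, and let $\lambda_k\in[0,1]$ and $P_k=P_k^\T>0$. At time $k+N$, the estimate $\widehat{x}_k$ is the minimizer over $\chi_0\in\mathbf{R}^n$ of
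\begin{equation}
\big(\lambda_k\mu+(1-\lambda_k)\overline{\mu}\big)\|\chi_0-\overline{x}_k\|_{P_k}^2
+\lambda_k\sum_{i=0}^Nq_i\|y_{k+i}-C\chi_i\|^2, \label{cost}
\end{equation}
where $\chi_{i+1}=A_L\chi_i+Bu_{k+i}+Ly_{k+i}$. The prior $\overline{x}_0$ is arbitrary, and $\overline{x}_{k+1}=A_L\widehat{x}_k+Bu_k+Ly_k$. The scheme of \cite{Kong} is the case $\lambda_k=\lambda$, $P_k=I$, $q_i=1$. Denote
\begin{equation*}
s(\lambda)=\frac{\lambda}{\lambda\mu+(1-\lambda)\overline{\mu}},\qquad
G=\sum_{i=0}^Nq_i(CA_L^i)^\T CA_L^i,\qquad
D_k=(P_k+s(\lambda_k)G)^{-1}P_k.
\end{equation*}
The function $s$ is strictly increasing, and $G>0$ because $(A_L,C)$ is observable. The noises enter through
\begin{gather*}
\vartheta_k=w_k-L\nu_k,\qquad
\nu_{k,i}=\nu_{k+i}+\sum_{j=0}^{i-1}CA_L^{i-1-j}\vartheta_{k+j},\\
\varepsilon_k=-G^{-1}\sum_{i=0}^Nq_i(CA_L^i)^\T\nu_{k,i},\qquad
\xi_k=A_L\varepsilon_{k-1}+\vartheta_{k-1}-\varepsilon_k.
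\end{gather*}
These quantities are linear in the noises and do not depend on $\lambda_k$ or $P_k$.

\begin{proposition}\label{pr:err}
For $k\geq1$, the error $e_k=x_k-\widehat{x}_k$ satisfies
\begin{equation}
e_k-\varepsilon_k=D_kA_L(e_{k-1}-\varepsilon_{k-1})+D_k\xi_k. \label{err}
\end{equation}
\end{proposition}

\begin{pf}
The calculation is that of \cite{Sui2010}, \cite{Kong}. From (\ref{plant}), $x_{k+1}=A_Lx_k+Bu_k+Ly_k+\vartheta_k$. Hence $x_k-\overline{x}_k=A_Le_{k-1}+\vartheta_{k-1}$ and $y_{k+i}-C\chi_i=CA_L^i(x_k-\chi_0)+\nu_{k,i}$. The optimality condition for (\ref{cost}) is therefore
\begin{equation*}
P_k(e_k-A_Le_{k-1}-\vartheta_{k-1})+s(\lambda_k)G(e_k-\varepsilon_k)=0,
\end{equation*}
which rearranges to (\ref{err}).
\end{pf}

For constant $\lambda_k=\lambda$ and $P_k=P$, the error matrix is
\begin{equation*}
\overline{A}_L=(P+s(\lambda)G)^{-1}PA_L.
\end{equation*}
The stability argument in \cite{Kong} takes a Lyapunov matrix $P_L$ of $A_L$, and infers $P_LG+GP_L>0$ from the positivity of the eigenvalues of $P_LG$. This inference is not valid for noncommuting matrices.

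\subsection{Estimation error analysis}

Our analysis uses the fact that every $D_k$ is self-adjoint in the inner product defined by $G$. The relevant quantity is the numerical radius of $A_L$ in that inner product,
\begin{equation*}
\omega=\max_{0\neq\zeta\in\mathbf{C}^n}\frac{|\zeta^*GA_L\zeta|}{\zeta^*G\zeta}.
\end{equation*}
It does not depend on the state coordinates, on $\lambda_k$ or on $P_k$. It is positive, since observability and $n\geq2$ force $A_L\neq0$. The next lemma is a form of the discrete-time circle criterion. For $M_j=I$, it is a familiar consequence of Berger's power inequality \cite{Pearcy}.

\begin{lemma}\label{lm:prod}
Assume $F$ is a real matrix with $|\zeta^*F\zeta|\leq\|\zeta\|^2$ for all complex $\zeta$, and $M_1,\dots,M_k$ are real symmetric with $0\leq M_j\leq I$. Then $\|M_kF\cdots M_1F\|\leq2$ in the operator norm.
\end{lemma}

\begin{pf}
Let $z_0$ be a real vector and $z_j=M_jFz_{j-1}$. Since $M_j^2\leq M_j$, we have $\|z_j\|^2\leq z_j^\T Fz_{j-1}$. Put $\zeta(\varphi)=\sum_{j=0}^{k-1}z_je^{\jmath j\varphi}+\frac12z_ke^{\jmath k\varphi}$. Averaging $\mathrm{Re}(e^{\jmath\varphi}\zeta^*F\zeta)\leq\|\zeta\|^2$ over $\varphi\in[0,2\pi]$ gives
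\begin{equation*}
\sum_{j=1}^{k-1}z_j^\T Fz_{j-1}+\tfrac12z_k^\T Fz_{k-1}
\leq\sum_{j=0}^{k-1}\|z_j\|^2+\tfrac14\|z_k\|^2.
\end{equation*}
The left side is at least $\sum_{j=1}^{k-1}\|z_j\|^2+\frac12\|z_k\|^2$. Thus $\frac14\|z_k\|^2\leq\|z_0\|^2$.
\end{pf}

\begin{theorem}\label{th:rate}
Assume $\lambda\in[0,1]$ and $\eta>0$ are such that $\lambda_k\geq\lambda$ and $\eta P_k\leq G$ for all $k$. Denote
\begin{equation*}
a=\frac{\omega}{1+\eta s(\lambda)}.
\end{equation*}
Then the following hold.

(i) Without noises, $\|e_k\|_G\leq2a^k\|e_0\|_G$. For constant tuning, $\rho(\overline{A}_L)\leq a$.

(ii) For all $\mu,\overline{\mu}>0$, the factor $a$ is strictly decreasing in $\lambda$.

(iii) If $a<1$ and the noises are bounded, then $\|e_k\|_G\leq2a^k\|e_0-\varepsilon_0\|_G+\beta$, where
\begin{equation*}
\beta=\sup_j\|\varepsilon_j\|_G+\frac{2\sup_j\|\xi_j\|_G}{1+\eta s(\lambda)-\omega}
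\end{equation*}
is nonincreasing in $\lambda$ on the range where $a<1$.

(iv) Suppose $\lambda>0$, and the system and pre-estimator consist of two identical uncoupled copies. Then $a$ equals the supremum of $\rho(\overline{A}_L)$ over all real $P>0$ with $\eta P\leq G$.
\end{theorem}

\begin{pf}
Choose coordinates in which $G=I$, and put $\kappa=1/(1+\eta s(\lambda))$.

(i): The matrix $D_k$ is symmetric, with eigenvalues $p/(p+s(\lambda_k))$, where $p\in(0,1/\eta]$ runs over the eigenvalues of $P_k$. Hence $0<D_k\leq\kappa I$. Lemma \ref{lm:prod}, applied to $A_L/\omega$ and the matrices $D_j/\kappa$, gives
\begin{equation}
\|D_kA_L\cdots D_{j+1}A_L\|\leq2a^{k-j}. \label{trans}
\end{equation}
The claims follow from (\ref{err}) and the spectral radius formula.

(ii): This holds because $\omega>0$ and $s$ is strictly increasing.

(iii): By (\ref{err}) and (\ref{trans}),
\begin{equation*}
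\|e_k-\varepsilon_k\|\leq2a^k\|e_0-\varepsilon_0\|+\sum_{j=1}^k2a^{k-j}\kappa\|\xi_j\|.
\end{equation*}
It remains to note that $\kappa/(1-a)=1/(1+\eta s(\lambda)-\omega)$.

(iv): Duplicating a system does not change $\omega$. Let $A_L$, $G=I$ and $n$ now refer to one copy, and choose a unit vector $\zeta\in\mathbf{C}^n$ with $|\zeta^*A_L\zeta|=\omega$. For $0<\epsilon<\kappa$, define
\begin{equation}
D=\kappa\zeta\zeta^*+\epsilon(I-\zeta\zeta^*),\qquad P=s(\lambda)D(I-D)^{-1}. \label{badP}
\end{equation}
Then $0<\eta P\leq I$ and $(P+s(\lambda)I)^{-1}P=D$. As $\epsilon\to0$,
\begin{equation}
\rho(DA_L)\to\rho(\kappa\zeta\zeta^*A_L)=\kappa|\zeta^*A_L\zeta|, \label{lim}
\end{equation}
and this limit is $a$. Identify $\mathbf{C}^n$ with $\mathbf{R}^{2n}$ by taking real and imaginary parts. Then $A_L$ becomes $\mathrm{diag}(A_L,A_L)$, the Hermitian matrix $P$ becomes real symmetric with the same bounds, and spectral radii are preserved. Together with (i), this proves the claim.
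\end{pf}

By part (iv), $\omega$ cannot be replaced by a smaller number in general. Part (iii) gives monotonicity for a bound on the error itself, whereas \cite[Theorem 4]{Kong} obtains it after division by a $\lambda$-dependent factor. For every $N\geq n$, the estimator is stable once $\eta s(\lambda)>\omega-1$. To cover all $\lambda>0$, we need $\omega\leq1$.

\section{Horizon Length of Metamorphic MHE}

Fix $n$, $r\in(0,1)$, $N$ and $q_0,\dots,q_N$.

We call $N$ \emph{safe} if $\omega\leq1$ for every observable system of order $n$, with any number of outputs, and every $L$ with $\rho(A_L)\leq r$. In that case, Theorem \ref{th:rate} holds with
\begin{equation*}
a\leq\frac{1}{1+\eta s(\lambda)}<1
\end{equation*}
for every $\lambda\in(0,1]$. Any bounded sequence $P_k>0$ is admissible for some $\eta>0$.

We call $N$ \emph{unsafe} if, for every $\lambda\in(0,1]$ and all $\mu,\overline{\mu}>0$, there are an observable single-output system of order $n$ and a gain $L$ such that $\rho(A_L)\leq r$, but $\rho(\overline{A}_L)>1$ with $P=I$. No horizon is both safe and unsafe.

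The threshold between the two cases will be $\tau h$, where
\begin{equation}
\tau=\frac{1+r}{1-r},\qquad h=n\cosh^2\frac{\theta}{2},\qquad
\sinh\theta-\theta=\frac{\ln\tau}{2n}. \label{hdef}
\end{equation}
For $\sigma\geq n$ and $v=\sqrt{1-n/\sigma}$, denote
\begin{equation}
E(\sigma)=2\int_n^\sigma\sqrt{1-n/t}\,dt=2(\sigma v-n\artanh v). \label{Edef}
\end{equation}
At $\sigma=h$ one has $v=\tanh(\theta/2)$, so $E(h)=\frac12\ln\tau$. In particular, $h\geq n+\frac14\ln\tau$. We will use the estimate
\begin{equation}
E\big(\sigma+K\sqrt{H\ln H}\big)\geq E(\sigma)+K\ln H
\qquad(\sigma\geq n,\ H\geq n,\ K\geq1). \label{Einc}
\end{equation}
To verify it, put $\delta=K\sqrt{H\ln H}$. By convexity, $E(\sigma+\delta)-E(\sigma)\geq E(n+\delta)\geq\frac43\delta^{3/2}(n+\delta)^{-1/2}$. Since $n+\delta\leq2KH$ and $H\geq e\ln H$, this is at least $\frac{4}{3\sqrt2}KH^{1/4}(\ln H)^{3/4}\geq K\ln H$.

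We also use the Blaschke factor $b(z)=(z-r)/(1-rz)$. It has modulus one on the unit circle, and satisfies
\begin{equation}
b(1)=1,\qquad b'(1)=\tau,\qquad
b\Big(\frac{\tau+v}{\tau-v}\Big)=\frac{1+v}{1-v}\quad(-1<v<1). \label{cayley}
\end{equation}
It is known that the Taylor coefficients of $b^n$ become exponentially small beyond the index $n\tau$ \cite{Szehr}, \cite{Borichev}. This explains the scale in (\ref{hdef}). We need estimates that are uniform in $r$, and prove them directly.

\subsection{Stability ingredients}

For a sequence $g$, let $d=(1-z)g$, so that $d_0=g_0$ and $d_i=g_i-g_{i-1}$. Expanding $\|g_i+d_{i+1}\|^2$ and summing gives
\begin{equation}
2\,\mathrm{Re}\sum_{i=0}^Ng_i^*(g_{i+1}-g_i)=\|g_{N+1}\|^2-\sum_{i=0}^{N+1}\|d_i\|^2. \label{energy}
\end{equation}
We will apply (\ref{energy}) to free responses $g_i=CF^i\zeta$ of $n\times n$ matrices $F$. Each component of such a $g(z)$ is a polynomial of degree less than $n$ divided by $\det(I-zF)$. The following mean-square form of the Bernstein--Walsh inequality \cite{Walsh} therefore applies to both $g$ and $d$ when $\rho(F)\leq r$.

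\begin{lemma}\label{lm:tail}
Assume each component of $f$ has the form $\pi(z)/\prod_{j=1}^n(1-\alpha_jz)$, with $\deg\pi\leq n$ and $|\alpha_j|\leq r$. Then, for $0<v<1$,
\begin{equation}
\sum_{i\geq0}e^{4vi/\tau}\|f_i\|^2\leq e^{4n\artanh v}\|f\|_2^2. \label{BW}
\end{equation}
In particular, $\sum_{i\geq\sigma\tau}\|f_i\|^2\leq e^{-2E(\sigma)}\|f\|_2^2$ for $\sigma>n$.
\end{lemma}

\begin{pf}
It suffices to treat scalar $f$. Put $R=(\tau+v)/(\tau-v)\in(1,1/r)$ and $\mathcal{B}(z)=\prod_j(z-\overline{\alpha}_j)/(1-\alpha_jz)$. For $|z|=R$ and $|\alpha|\leq r$,
\begin{equation*}
\Big|\frac{z-\overline{\alpha}}{1-\alpha z}\Big|^2
=1+\frac{(R^2-1)(1-|\alpha|^2)}{|1-\alpha z|^2}
\leq\Big(\frac{R-|\alpha|}{1-|\alpha|R}\Big)^2\leq b(R)^2.
\end{equation*}
The function $f/\mathcal{B}$ is analytic for $|z|>r$, including at infinity. Its mean square on $|z|=R$ is therefore at most its mean square on $|z|=1$, which is $\|f\|_2^2$. Hence $\sum_iR^{2i}|f_i|^2\leq b(R)^{2n}\|f\|_2^2$. Now (\ref{BW}) follows from (\ref{cayley}) and $\ln R\geq2v/\tau$. For the last claim, take $v=\sqrt{1-n/\sigma}$ and use (\ref{Edef}).
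\end{pf}

The next lemma uses shift invariance to bound a single sample. This idea is standard for exponential sums \cite{Borwein}, \cite{Erdelyi}.

\begin{lemma}\label{lm:point}
Assume $g_i=CF^i\zeta$, where $F$ is $n\times n$ and Schur stable. Then, for integers $m\geq l\geq0$,
\begin{equation*}
\|g_m\|^2\leq\frac{n}{l+1}\sum_{i\geq m-l}\|g_i\|^2.
\end{equation*}
\end{lemma}

\begin{pf}
We may assume $C$ has one row. As $\zeta$ varies, the sequences $g$ form a subspace of $\ell^2$ of dimension at most $n$. Let $K_i$ be the maximum of $|f_i|^2$ over its unit ball. Expansion in an orthonormal basis gives $\sum_iK_i\leq n$. The left shift maps this ball into itself, so $K_{i+1}\leq K_i$. Thus $K_l\leq n/(l+1)$. Apply this bound to $g$ shifted $m-l$ times.
\end{pf}

\subsection{Instability ingredients}

Let $\mathscr{R}$ be the $n$-dimensional space of sequences $\pi(z)/(1-rz)^n$, where $\pi$ is a real polynomial of degree less than $n$.

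\begin{lemma}\label{lm:unsafe}
Assume some $g\in\mathscr{R}$ satisfies $\sum_{i=0}^Nq_ig_i(g_{i+1}-g_i)>0$. Then $N$ is unsafe. When all $q_i=1$, the assumption holds if $|g_{N+1}|>\|(1-z)g\|_2$.
\end{lemma}

\begin{pf}
Take a real observable single-output pair $(A_L,C)$ with characteristic polynomial $(z-r)^n$. Choose any $L$, and set $A=A_L+LC$. The map $\zeta\mapsto(CA_L^i\zeta)_{i\geq0}$ from $\mathbf{R}^n$ to $\mathscr{R}$ is injective, hence onto. The preimage $\zeta$ of $g$ satisfies $\zeta^\T GA_L\zeta>\zeta^\T G\zeta$.

Pass to coordinates with $G=I$, normalize $\zeta$, and choose $\kappa\in(0,1)$ with $\kappa\zeta^\T A_L\zeta>1$. By (\ref{lim}), for small $\epsilon$ the real matrix $P$ in (\ref{badP}) gives $\rho(\overline{A}_L)>1$. The further change of coordinates $x\mapsto P^{1/2}x$ turns $P$ into $I$ and changes $\overline{A}_L$ only by similarity. The last claim follows from (\ref{energy}).
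\end{pf}

We first construct responses that keep increasing throughout the window. The sequence used in part (i) below is the standard example of peaking in stable difference equations \cite{Polyak}.

\begin{proposition}\label{pr:ramp}
For any $q_0,\dots,q_N>0$, the horizon $N$ is unsafe if (i) $N+1<(n-1)(\tau+1)/2$, or (ii) $N\leq\tau(n-4\sqrt{n\ln n})$.
\end{proposition}

\begin{pf}
(i): Take $g=z^{n-1}/(1-rz)^n$. Then $g_i=0$ for $i<n-1$, and $g_i=\binom{i}{n-1}r^{i-n+1}>0$ otherwise. For $i\geq n-1$, one has $g_{i+1}>g_i$ exactly when $i+1<(n-1)/(1-r)=(n-1)(\tau+1)/2$. Lemma \ref{lm:unsafe} applies.

(ii): The hypothesis forces $n>16\ln n>11$, so $\sqrt{n\ln n}>3$. With $m=N+1$ and $\epsilon=\sqrt{(\ln n)/(n-2)}$, it follows that
\begin{equation}
m\leq\tau(n-2)(1-3\epsilon). \label{mbound}
\end{equation}
In particular, $\epsilon<1/3$. Define
\begin{equation*}
\phi=\epsilon+(1-\epsilon)b,\qquad
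f=\frac{(1-r)^2}{(1-rz)^2}\,\phi^{n-2},\qquad c=f'(1),\qquad
g=\frac{1-\big(1+c(1-z)\big)f}{(1-z)^2}.
\end{equation*}
We have $f(1)=1$ and $c=\tau-1+(n-2)(1-\epsilon)\tau\in(0,n\tau)$. The numerator of $g$ has a double zero at $z=1$, and equals a polynomial of degree at most $n$ divided by $(1-rz)^n$. Thus $g\in\mathscr{R}$. The coefficients of $d=(1-z)g$ are
\begin{equation}
d_i=1-\sum_{j=0}^if_j-cf_i. \label{dramp}
\end{equation}

Put $R=(\tau-\epsilon)/(\tau+\epsilon)$. The real M\"obius map $\phi$ sends $|z|=R$ to the circle with diameter $[\phi(-R),\phi(R)]$. Here $\phi(-R)\geq\phi(-1)=2\epsilon-1$, and by (\ref{cayley}),
\begin{equation*}
\phi(R)=1-2\epsilon\,\frac{1-\epsilon}{1+\epsilon}\geq1-2\epsilon.
\end{equation*}
Hence $|\phi|\leq\phi(R)$ on $|z|=R$. On the same circle, the mean of $(1-r)^2/|1-rz|^2$ is $(1-r)^2/(1-r^2R^2)\leq1/\tau$. Cauchy's formula gives $\tau|f_j|\leq R^{-m}\phi(R)^{n-2}$ for $j\leq m$. From (\ref{mbound}), $\ln(1/R)\leq2\epsilon/(\tau(1-\epsilon^2))$ and $\ln\phi(R)\leq\phi(R)-1$, we obtain
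\begin{equation*}
\ln\big(R^{-m}\phi(R)^{n-2}\big)
\leq\frac{2\epsilon(n-2)}{1-\epsilon^2}\big[(1-3\epsilon)-(1-\epsilon)^2\big]
\leq-2\epsilon^2(n-2)=-2\ln n.
\end{equation*}
Thus $|f_j|\leq1/(n^2\tau)$ for $j\leq m$. Since $m+1\leq n\tau$ and $c<n\tau$, (\ref{dramp}) gives $d_i\geq1-2/n>0$ for $i\leq m$. Therefore $0<g_0<\dots<g_{N+1}$, and Lemma \ref{lm:unsafe} applies.
\end{pf}

Part (i) shows that any given $N\geq n$ is unsafe when $r$ is close to one. Hence \cite[Theorem 2]{Kong} fails for every $n\geq2$, every $N\geq n$ and every $\lambda\in(0,1)$. For horizons beyond $n\tau$, we use the discrete Laguerre functions $\ell_j=b^j/(1-rz)$ and the combinations
\begin{equation*}
g^{(j)}=\ell_j+r\ell_{j-1}=\frac{(1-r^2)z\,b^{j-1}}{(1-rz)^2}\in\mathscr{R},\qquad1\leq j\leq n-1.
\end{equation*}
On the unit circle, $|1-z|/|1-rz|=|1-b|/(1+r)\leq2/(1+r)$. Also, $\|1/(1-rz)\|_2^2=1/(1-r^2)$. It follows that
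\begin{equation}
\|(1-z)g^{(j)}\|_2\leq2/\sqrt{\tau}. \label{gnorm}
\end{equation}

\begin{proposition}\label{pr:lag}
Assume all $q_i=1$, $\sigma=(N+1)/\tau\geq n$, and $E(\sigma)+\ln\sigma+4\leq\frac12\ln\tau$. Then $N$ is unsafe.
\end{proposition}

\begin{pf}
Put $m=N+1$. Let $c_j$ be the coefficient of $z^m$ in $\ell_j$, so that $c_0=r^m$, and set $c_{-1}=0$. The identities $(1-r^2)zb'=(b+r)(1+rb)$ and $(1-r^2)z/(1-rz)=b+r$ give, for $j\geq1$,
\begin{equation*}
(1-r^2)z\ell_{j-1}'=rj\ell_j+\big(j(1+r^2)-1\big)\ell_{j-1}+r(j-1)\ell_{j-2}.
\end{equation*}
Comparing coefficients of $z^m$, and using $(1-r^2)m=(1+r)^2\sigma$, yields the classical Meixner recurrence
\begin{equation*}
rjc_j+r(j-1)c_{j-2}=\big[(1+r)^2(\sigma-j)+2rj+1\big]c_{j-1}.
\end{equation*}
Let $\psi(t)=2\arcosh\sqrt{\sigma/t}$, which is decreasing on $(0,n]$. For $j\leq n$, the bracket is at least $r(4\sigma-2j)=2rj\cosh\psi(j)$. If $c_{j-1}>0$ and $0\leq c_{j-2}\leq e^{-\psi(j)}c_{j-1}$, we deduce
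\begin{equation*}
c_j\geq2\cosh\psi(j)\,c_{j-1}-c_{j-2}\geq e^{\psi(j)}c_{j-1}.
\end{equation*}
Since $\psi$ decreases, induction gives this inequality for $1\leq j\leq n-1$. Consequently,
\begin{equation*}
\ln g^{(n-1)}_m\geq\ln c_{n-1}\geq m\ln r+\int_1^n\psi(t)\,dt.
\end{equation*}

An antiderivative of $\psi$ is $t\psi(t)-2\sqrt{\sigma(\sigma-t)}$, so $\int_0^n\psi=2\sigma-E(\sigma)$. Since $\psi(t)\leq\ln(4\sigma/t)$, we have $\int_0^1\psi\leq\ln(4\sigma)+1$. The hypothesis implies $\tau^2-1\geq\sigma$, whence
\begin{equation*}
m\ln r=-2\sigma\tau\artanh(1/\tau)\geq-2\sigma-\frac{2\sigma}{3(\tau^2-1)}\geq-2\sigma-\frac23.
\end{equation*}
Combining these bounds, and noting that $\ln8+\frac53<4$, gives
\begin{equation*}
\ln g^{(n-1)}_m\geq-E(\sigma)-\ln(4\sigma)-\tfrac53>\ln2-\tfrac12\ln\tau.
\end{equation*}
The result follows from (\ref{gnorm}) and Lemma \ref{lm:unsafe}.
\end{pf}

\subsection{The threshold for equally weighted residuals}

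We can now state the main result.

\begin{theorem}\label{th:main}
Assume $N\geq n\geq2$, $0<r<1$ and all $q_i=1$. With $\tau$ and $h$ as in (\ref{hdef}), the following hold.

(i) $N$ is safe if $N\geq\tau(h+\sqrt{h\ln h})$. It is also safe if $N\geq\tau(1.1n+0.5\ln\tau)$.

(ii) $N$ is unsafe if $N\leq\tau(h-8\sqrt{h\ln h})$.

(iii) $N$ is unsafe if $N+1<\max\big\{\frac12(n-1)(\tau+1),\ \frac14(\tau-1)\ln\tau\big\}$.
\end{theorem}

\begin{pf}
Put $\Delta=\sqrt{h\ln h}$, and note that $\Delta>1$.

(i): Let $\rho(A_L)\leq r$ and $\zeta\in\mathbf{C}^n$. Choose $\varphi$ with $e^{\jmath\varphi}\zeta^*GA_L\zeta=|\zeta^*GA_L\zeta|$. Set $g_i=C(e^{\jmath\varphi}A_L)^i\zeta$ and $d=(1-z)g$. By (\ref{energy}),
\begin{equation}
2\big(|\zeta^*GA_L\zeta|-\zeta^*G\zeta\big)
=\|g_{N+1}\|^2+\sum_{i\geq N+2}\|d_i\|^2-\|d\|_2^2. \label{gap}
\end{equation}
For $0<v<1$, put $c=4v/\tau$ and $S=\sum_ie^{ci}\|d_i\|^2$. Since $g_i\to0$, we have $g_{N+1}=-\sum_{i\geq N+2}d_i$. The Cauchy--Schwarz inequality gives $\|g_{N+1}\|^2\leq S\sum_{i\geq N+2}e^{-ci}$. Also, $\sum_{i\geq N+2}\|d_i\|^2\leq Se^{-c(N+1)}$. The sum of these two bounds is $Se^{-cN}/(e^c-1)\leq Se^{-cN}/c$. By Lemma \ref{lm:tail}, the right side of (\ref{gap}) is therefore nonpositive whenever
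\begin{equation}
\frac{\tau}{4v}\exp\Big(4n\artanh v-\frac{4vN}{\tau}\Big)\leq1. \label{suff}
\end{equation}
Thus $N$ is safe if (\ref{suff}) holds for some $v\in(0,1)$.

Suppose $\sigma=N/\tau\geq h+\Delta$, and take $v=\sqrt{1-n/\sigma}\geq(n+1)^{-1/2}$. By (\ref{Einc}), $E(\sigma)\geq\frac12\ln\tau+\ln h$. The left side of (\ref{suff}) equals $\tau e^{-2E(\sigma)}/(4v)\leq\sqrt{n+1}/(4h^2)<1$. For the second condition, take $v=\frac12$ and use $4\artanh\frac12=\ln9<2.2$.

(ii): If $h\leq n+4\Delta$, then $N\leq\tau(n-4\Delta)\leq\tau(n-4\sqrt{n\ln n})$, and Proposition \ref{pr:ramp}(ii) applies. Otherwise $h>6$, and (\ref{Einc}) gives $\frac12\ln\tau=E(h)\geq4\ln h$. Put $\sigma=(N+1)/\tau\leq h-7\Delta$. There are three cases.

If $\sigma\geq n$, then (\ref{Einc}) gives $E(\sigma)\leq\frac12\ln\tau-7\ln h$. Since $\ln\sigma+4\leq7\ln h$, Proposition \ref{pr:lag} applies.

If $n/4\leq\sigma<n$, put $\tau'=(N+1)/n\in[\tau/4,\tau)$ and $r'=(\tau'-1)/(\tau'+1)\in(0,r)$. Then $(N+1)/\tau'=n$, $E(n)=0$, and
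\begin{equation*}
\tfrac12\ln\tau'\geq4\ln h-\ln2\geq\ln n+\ln108>\ln n+4.
\end{equation*}
By Proposition \ref{pr:lag}, $N$ is unsafe for $r'$, and hence for $r$.

If $\sigma<n/4$, then $N+1<(n-1)\tau/2$, and Proposition \ref{pr:ramp}(i) applies.

(iii): Put $m=N+1$. By Proposition \ref{pr:ramp}(i), we may assume $\tau/2<m<\frac14(\tau-1)\ln\tau$. Since $\ln(1/r)\leq2/(\tau-1)$, we have $r^m\geq\tau^{-1/2}$. Hence
\begin{equation*}
g^{(1)}_m=(1-r^2)mr^{m-1}\geq\frac{4m}{\tau}\,r^m>\frac{2}{\sqrt{\tau}},
\end{equation*}
and the claim follows from (\ref{gnorm}) and Lemma \ref{lm:unsafe}.
\end{pf}

Since $h\geq n+\frac14\ln\tau$, parts (i) and (ii) locate the transition at $(1+o(1))\tau h$ whenever $n\tau\to\infty$, whatever the relation between $n$ and $r$. Two special cases of (\ref{hdef}) are
\begin{equation*}
\tau h\sim n\,\frac{1+r}{1-r}\quad(r\text{ fixed},\ n\to\infty),\qquad
\tau h\sim\frac{1}{2(1-r)}\ln\frac{1}{1-r}\quad(n\text{ fixed},\ r\to1).
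\end{equation*}
Part (ii) is informative only for large $h$. For all $n$ and $r$, parts (i) and (iii) show that the smallest safe horizon lies within absolute constant factors of $\tau(n+\ln\tau)$.

\subsection{The threshold with forgetting}

Discounting old residuals is an established device in MHE; see \cite{Schiller} and its references. Here it removes the term $\ln\tau$ from the horizon.

\begin{theorem}\label{th:forget}
Assume $N\geq n\geq2$, $0<r<\gamma\leq1$ and $q_i=\gamma^{2(N-i)}$.

(i) If $\gamma=1-(1-r)/n$ and $N\geq\tau(n+6\sqrt{n\ln n})$, then $N$ is safe.

(ii) If $N$ satisfies a condition of Theorem \ref{th:main}(i) with $r$ replaced by $r/\gamma$, then $\omega\leq\gamma$ whenever $\rho(A_L)\leq r$. Hence Theorem \ref{th:rate} holds with $a\leq\gamma/(1+\eta s(\lambda))$.
\end{theorem}

\begin{pf}
Let $\rho(A_L)\leq r$ and $g_i=C(A_L/\gamma)^i\zeta$. Then
\begin{equation}
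\zeta^*G\zeta=\gamma^{2N}\sum_{i=0}^N\|g_i\|^2,\qquad
\zeta^*GA_L\zeta=\gamma^{2N+1}\sum_{i=0}^Ng_i^*g_{i+1}. \label{scale}
\end{equation}

(i): Put $\Delta=\sqrt{n\ln n}>1$. The value of $\tau$ for the radius $r/\gamma$ is $\tau'=(\gamma+r)/(\gamma-r)$, and $\tau\leq\tau'\leq\tau n/(n-1)$. Thus $N/\tau'\geq n-1+3\Delta\geq n+1+\Delta$. With $l=\lfloor\tau'\rfloor$, we get $N+1-l\geq\tau'(n+\Delta)$. By (\ref{Einc}), $E(n+\Delta)\geq\ln n$, so Lemma \ref{lm:tail} gives
\begin{equation*}
\sum_{i\geq N+1-l}\|g_i\|^2\leq n^{-2}\|g\|_2^2.
\end{equation*}
In particular, $\|g\|_2^2\leq2S$, where $S=\sum_{i=0}^N\|g_i\|^2$. Lemma \ref{lm:point} now yields $\|g_{N+1}\|^2\leq2S/(n\tau)$. Therefore
\begin{equation*}
\Big|\sum_{i=0}^Ng_i^*g_{i+1}\Big|\leq S+\tfrac12\|g_{N+1}\|^2\leq\Big(1+\frac{1}{n\tau}\Big)S.
\end{equation*}
Since $1/(n\tau)\leq1-\gamma$, (\ref{scale}) gives $\omega\leq\gamma(2-\gamma)\leq1$.

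(ii): By (\ref{scale}), $\omega/\gamma$ is the value of $\omega$ for the pair $(A_L/\gamma,C)$ with equal residual weightings. Apply Theorem \ref{th:main}(i) to this pair.
\end{pf}

By Proposition \ref{pr:ramp}(ii), every $N\leq\tau(n-4\sqrt{n\ln n})$ is unsafe for all positive $q_0,\dots,q_N$. The shortest horizon that any such weighting can make safe is therefore
\begin{equation*}
n\tau\Big(1+O\big(\sqrt{(\ln n)/n}\big)\Big),
\end{equation*}
uniformly in $r$, and exponential forgetting attains it to this accuracy.

\section{Illustrative Examples}\label{sec:ex}

Both examples use the original scheme of \cite{Kong}, with $P=I$ and $q_i=1$.

Firstly, consider a vehicle moving at constant velocity, whose position is measured every $0.01$ s:
\begin{equation*}
A=\begin{bmatrix}1&0.01\\0&1\end{bmatrix},\qquad
C=\begin{bmatrix}1&0\end{bmatrix},\qquad
L=\begin{bmatrix}0.2\\1\end{bmatrix}.
\end{equation*}
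Both eigenvalues of $A_L$ equal $0.9$. For $N=n=2$, one has, without rounding,
\begin{equation*}
G=\begin{bmatrix}2.0369&0.01934\\0.01934&0.000424\end{bmatrix},\qquad
\det(I+sG-A_L)=0.01-0.0190618\,s+0.00048961\,s^2.
\end{equation*}
This convex quadratic is negative at $s=0.9$ and $s=7$, and hence in between. Take $\mu=0.15$ and $\overline{\mu}=0.1$, the values used in \cite{Kong}. Then $s(\lambda)\in[0.9,7]$ for all $\lambda\in[0.1,1]$. For these $\lambda$, we have $\det(I-\overline{A}_L)<0$, so $\overline{A}_L$ has a real eigenvalue larger than one. All hypotheses of \cite[Theorem 2]{Kong} hold for $\lambda\in(0,1)$, yet increasing $\lambda$ destabilizes the estimator. Here $\tau=19$, and Theorem \ref{th:main}(i) shows that any $N\geq70$ restores stability for all $\lambda$.

Secondly, consider a deadbeat pre-estimator with
\begin{equation*}
A_L=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad
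C=\begin{bmatrix}1&1\end{bmatrix}.
\end{equation*}
For every $N\geq2$,
\begin{equation*}
G=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad
\rho(\overline{A}_L)=\frac{s}{1+3s+s^2},\qquad s=s(\lambda).
\end{equation*}
The spectral radius increases for $s<1$ and decreases for $s>1$. Whether the eigenvalue magnitudes are monotone in $\lambda$ was left undecided in \cite{Kong}. This example shows that no horizon guarantees it. For this reason, monotonicity in Theorem \ref{th:rate} is asserted for the guaranteed factor $a$, and not for the spectral radius at a particular weighting.

\section{Conclusion}

We have shown that a stable pre-estimator and a horizon $N\geq n$ do not ensure the stability of metamorphic MHE. For unconstrained observable linear systems, we have replaced this condition by one that depends only on the order and on the pole radius of the pre-estimator. It is asymptotically sharp in the worst case, both with equal residual weightings and with the best scalar ones. Under this condition, the estimator is exponentially stable for all bounded positive definite prior weightings and all tunings $\lambda_k\geq\lambda>0$. The guaranteed decay rate and the ultimate error bound both improve with $\lambda$. The exact threshold for given $n$ and $r$, and the effect of state constraints, are not determined here.

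\end{document}
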